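# On the Convergence Rate and Trapping of the Exponential Gradient HMP Algorithm on Lie Groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives lower bounds for the Exponential Gradient Hybrid Minimum Principle (EG-HMP) algorithm of Taringoo and Caines. We consider minimum energy problems for driftless left invariant hybrid systems with one controlled switching and an optimized switching time. For every connected Lie group of dimension $n\ge3$, every pair of generators of its Lie algebra and every inner product, we construct a problem satisfying their unique minimum hypothesis whose cost error is asymptotic to a positive multiple of $k^{-1/(2n-4)}$ from an open set of initial states. If the condition number of the pair exceeds $\sqrt2$, there is also a problem satisfying that hypothesis in which an open set of initial states is attracted to a point that is not a local minimum. Both phenomena persist under perturbation of the data and arise from a singularity of the value function at the limit point. In the original satellite example the optimum lies at such a singularity, and the error has order $k^{-1/2}$ for a set of initial states of density one there.

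## I. Introduction

Left invariant systems on Lie groups are a standard model for attitude control and related steering problems, see e.g. [1], [2]. For hybrid systems, the algorithm of Shaikh and Caines [3] improves the switching states by gradient steps derived from the Hybrid Minimum Principle (HMP). Taringoo and Caines treated Riemannian manifolds in [4] and Lie groups in [5]. The EG-HMP algorithm of [5] follows exponential curves up to the first minimum of the value function. Its convergence theorem is stated under a unique minimum hypothesis, uses smoothness of the value function in the proof, and gives no rate.

Steepest descent near singularities has been studied separately. Wolfe [6] constructed a convex function on which exact line searches converge to a nonoptimal point, and Asl and Overton [7] proved a related failure for inexact searches. Lewis and Overton [8] obtained linear convergence to the minimum of a positively homogeneous function that is $C^2$ away from the origin. These results do not cover the value functions of nonholonomic systems, whose second derivatives blow up at different orders in different directions [9].

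In this paper we analyze the algorithm near a switching state at which a phase with two inputs has zero duration. Under an explicit condition on the adjoint, Theorem 1 gives an open set of initial states with the exact rate $k^{-1/(2n-4)}$. Theorem 2 realizes this condition in problems satisfying the hypothesis of [5]. Thus that hypothesis implies no polynomial rate with an exponent independent of the dimension. It does not even imply convergence to a local minimum when the value function is smooth along every line search and at the optimum.

The small time expansion in Lemma 1 is a version of the asymptotics of Agrachev, Barilari and Rizzi [9], and the two step zigzag of steepest descent goes back to Akaike [10]. The main new step is to prove that the zigzag is stable on the $n$ time scales of the singularity, so that the algorithm never takes a long step. The last section treats the satellite problem of [5] with its published data.

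## II. Hybrid Systems on Lie Groups

Let $G$ be a connected Lie group of dimension $n\ge3$, with identity $e$ and Lie algebra $\mathcal L$. We use matrix notation for translations and identify $\mathcal L^*$ with $\mathcal L$ by an inner product $\mathbf I=\langle\cdot,\cdot\rangle$. Gradients are translated to the identity:
$$\langle\nabla f(g),X\rangle=\tfrac{d}{dt}f(g\exp tX)\big|_{t=0}.$$

**Definition 1.** A *minimum energy hybrid problem* has two discrete states with dynamics
$$\dot g=g\sum_i u_iX_i^q,\qquad q=1,2,$$
where, for each $q$, the $X_i^q$ are linearly independent and generate $\mathcal L$ as a Lie algebra. The system passes from state 1 to state 2 at a freely chosen time $t_s\in[0,t_f]$. The controls are unconstrained, the boundary states $g(0)=g_0$ and $g(t_f)=g_f\neq g_0$ are given, and the cost is $\frac12\int_0^{t_f}|u|^2dt$.

Let $d_q$ be the sub-Riemannian distance for which the $X_i^q$ are orthonormal. The optimal cost with switching state $g$ and switching time $t_s$ is
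$$\frac{d_1(g_0,g)^2}{2t_s}+\frac{d_2(g,g_f)^2}{2(t_f-t_s)}.$$
Minimization over $t_s$ gives the value function
$$v(g)=\frac{V(g)^2}{2t_f},\qquad V(g)=d_1(g_0,g)+d_2(g,g_f).\tag{1}$$

**Definition 2** (*EG-HMP Algorithm* [5]). Given $g^0\in G$, set
$$g^{k+1}=g^k\exp(-\theta_k\nabla v(g^k)),$$
where $\theta_k$ is the largest number in $[0,1]$ such that $v(g^k\exp(-\theta\nabla v(g^k)))$ is nonincreasing on $[0,\theta_k]$.

The algorithm commutes with left translations. When the bound $\theta_k\le1$ is inactive, $v$ and $V$ generate the same iterates. In [5] the iteration stops once the gradient is below a tolerance. All the orbits constructed here have gradients bounded away from zero, so a sufficiently small tolerance is never met.

The convergence hypothesis of [5] is the following.

**H1**: Some sublevel set $\mathcal N=\{v<\bar v\}$ is open, connected and precompact, and contains exactly one local minimum $g_*$, which is strict.

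## III. Extremals of Two Input Systems

Fix generators $X_1,X_2$ of $\mathcal L$. Let $\mathcal D$ be their span, $\|\cdot\|$ the norm on $\mathcal D$ making them orthonormal, and $d(g)$ the associated distance from $e$ to $g$. Put
$$H(\lambda)=\tfrac12\sum_{i=1}^2\langle\lambda,X_i\rangle^2,\qquad u(\lambda)=\sum_{i=1}^2\langle\lambda,X_i\rangle X_i,$$
$$u^\perp(\lambda)=\langle\lambda,X_1\rangle X_2-\langle\lambda,X_2\rangle X_1.$$
On the cylinder $\Sigma=\{H=1/2\}$, the vectors $u,u^\perp$ are orthonormal for $\|\cdot\|$, and $u(\lambda)$ is an outward normal to $\Sigma$.

Writing $Ad^*$ for the transpose of $Ad$, define
$$\dot\beta=-\beta\,u(\lambda_t),\quad \lambda_t=Ad^*_{\beta(t)}\lambda,\quad\beta(0)=e,\quad E(r,\lambda)=\beta(r)^{-1}.\tag{2}$$
The function $H(\lambda_t)$ is constant. For $\lambda\in\Sigma$, the curve $t\mapsto E(r,\lambda)\beta(r-t)$ is the normal extremal of length $r$ which starts at $e$ and has terminal adjoint $\lambda$. We call it the arc $(r,\lambda)$.

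We use the following facts from [2], [11].

- **P1**: For each $\lambda\in\Sigma$ and sufficiently small $r>0$, the arc $(r,\lambda)$ is the unique minimizer between its endpoints.
- **P2**: Call $E(r,\lambda)$ a *smooth point* if the arc $(r,\lambda)$ is the unique minimizer and $E:\mathbb R_+\times\Sigma\to G$ is nonsingular at $(r,\lambda)$. Smooth points form an open dense set on which $d$ is analytic, with $d=r$ and $\nabla d=\lambda$.
- **P3**: If $f$ is smooth near $g\ne e$ and $d+f$ has a local minimum at $g$, then $-\nabla f(g)\in\Sigma$ and $g=E(d(g),-\nabla f(g))$.

Set $m=n-1$. For $\lambda\in\Sigma$, expand
$$b(t):=Ad_{\beta(t)}u^\perp(\lambda_t)=\sum_{j\ge1}t^{j-1}b_j(\lambda),\qquad b_0(\lambda):=u(\lambda).$$
Note that $\langle\lambda,b(t)\rangle=0$ and $\langle\lambda,b_0\rangle=1$.

**Definition 3.** The adjoint $\lambda\in\Sigma$ is *regular* if $b_0,\dots,b_m$ is a basis of $\mathcal L$. We denote the dual basis by $\eta_0=\lambda,\eta_1,\dots,\eta_m$ and put $\nu=\eta_m$.

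The vectors $\eta_1,\dots,\eta_m$ span $T_\lambda\Sigma$, and $\nu\perp\mathcal D$ since $m\ge2$.

**Lemma 1.** There is a neighborhood $\mathcal B$ of $\{(0,\lambda):\lambda\text{ regular}\}$ in $\mathbb R\times\Sigma$ with the following properties.

(i) There are smooth vector fields $Y_1,\dots,Y_m$ on $\mathcal B$, tangent to $\Sigma$, and a smoothly varying basis $B_0,\dots,B_m$ of $\mathcal L$, such that
$$E^{-1}\partial_rE=B_0,\qquad E^{-1}dE(Y_j)=r^{2j-1}B_j.\tag{3}$$
At $r=0$ we have $B_j=b_j$ and $Y_j=c_j\eta_j$, with constants $c_j>0$. The dual basis $B^0,\dots,B^m$ satisfies $B^0=\lambda$.

(ii) On $\mathcal B\cap\{r>0\}$, $E(r,\lambda)$ is a smooth point with $d=r$ and $\nabla d=\lambda$. In particular, $E$ is injective there.

*Proof.* By (2), $B_0=Ad_{\beta(r)}u(\lambda_r)$, so $\langle\lambda,B_0\rangle=1$. For a variation $\eta\in T_\lambda\Sigma$, put $J=E^{-1}dE(\eta)=-\delta\beta\,\beta^{-1}$. The variation of $u(\lambda_t)$ is a multiple of $u^\perp(\lambda_t)$, and linearizing (2) gives
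$$\dot J=\big(\langle\eta,b\rangle-\langle\lambda,[J,b]\rangle\big)b,\qquad J(0)=0.\tag{4}$$
Thus $J\perp\lambda$.

For $\eta=\eta_j$ we have $\langle\eta_j,b\rangle=t^{j-1}+O(t^m)$. The solution $J_j$ is therefore $O(t^j)$, and
$$\Gamma_{ij}:=\langle\eta_i,J_j(r)\rangle=r^{i+j-1}\Big(\frac1{i+j-1}+O(r)\Big),\quad 1\le i,j\le m.$$
The matrix in parentheses is analytic and equals the positive definite Hilbert matrix at $r=0$. It has an analytic factorization $L\operatorname{diag}(\delta_j)U$, with $L,U$ unit lower and upper triangular and $\delta_j>0$. Hence
$$\Gamma=\tilde L\operatorname{diag}(r^{2j-1}\delta_j)\tilde U,\qquad \tilde L_{ij}=r^{i-j}L_{ij},\quad\tilde U_{ij}=r^{j-i}U_{ij}.$$
Both $\tilde L$ and $\tilde U$ are analytic and equal the identity at $r=0$. Part (i) follows with $B_j=\sum_i\tilde L_{ij}b_i$ and $Y_j=\delta_j^{-1}\sum_i(\tilde U^{-1})_{ij}\eta_i$.

For (ii), fix a regular $\lambda'$. By P1 and (3), $E(r',\lambda')$ is a smooth point for small $r'>0$. By P2, the map $(d,\nabla d)$ is the local inverse of $E$, so the arcs $(r',\lambda)$ are unique minimizers for $\lambda$ near $\lambda'$. The arcs $(r,\lambda)$ with $r<r'$ are translates of their terminal subarcs, and so are also unique minimizers. Shrinking $\mathcal B$ and applying (3) and P2 completes the proof. ∎

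**Lemma 2.** If $\lambda$ is regular, then $\tilde\lambda=\lambda+p\nu(\lambda)$ is regular for every $p\in\mathbb R$, and $\nu(\tilde\lambda)=\nu(\lambda)$.

*Proof.* We have $\langle\nu,b(t)\rangle=O(t^{m-1})$. The derivative of $Ad_\beta u(\lambda_t)$ is a multiple of $b(t)$, so $\langle\nu,Ad_\beta u(\lambda_t)\rangle=O(t^m)$. Thus $Ad_\beta^*\nu$ is $O(t^{m-1})$ on $\mathcal D$.

It follows that $\beta$ solves the equation for $\tilde\beta$ with an error $O(t^{m-1})$, and $\tilde\beta-\beta=O(t^m)$ in a chart. Consequently
$$\tilde b(t)-b(t)=u^\perp(\tilde\lambda_t-\lambda_t)+O(t^m),$$
where the first term lies in $\mathcal D$ and is $O(t^{m-1})$. Hence $\tilde b_j=b_j$ for $j<m$, and $\tilde b_m-b_m\in\mathcal D=\operatorname{span}(b_0,b_1)$. ∎

**Lemma 3.** The regular adjoints form an open subset of $\Sigma$ of full measure.

*Proof.* By analyticity it suffices to find one. Take a smooth point $E(r,\lambda)$. By (4), the curve $b$ spans the $m$ dimensional space $\lambda^\perp$. It is analytic, so its Wronskian is nonzero at some time $t$. The corresponding curve for $\lambda_t$ is $s\mapsto Ad_{\beta(t)}^{-1}b(t+s)$, so $\lambda_t$ is regular. ∎

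## IV. Trapping of the Exp-Gradient HMP Algorithm

Let the first discrete state have the two inputs $X_1,X_2$, and translate so that $g_0=e$. Then $V=d+F$ with $F=d_2(\cdot,g_f)$. In this section we assume that $F$ is smooth near $e$, and write $\ell=\nabla F(e)$.

### A. Trapping Adjoints

**Definition 4.** A regular $\lambda_*\in\Sigma$ is a *trapping adjoint* for $\ell$ if
$$\lambda_*+\ell=\mu\,u(\lambda_*)\quad\text{for some }\mu>0,$$
and the form $Q(\eta,\eta)=|\eta|^2-2\mu H(\eta)$ is positive definite on $T_{\lambda_*}\Sigma$.

Here $\lambda_*$ is a critical point of $\phi(\lambda)=\frac12|\lambda+\ell|^2$ on $\Sigma$, and $Q$ is its Hessian. Trapping adjoints therefore persist under small changes of $\ell$, $X_1$, $X_2$ and $\mathbf I$.

**Theorem 1.** Suppose $F$ is smooth near $e$ and $\ell$ has a trapping adjoint. Then every neighborhood of $e$ contains a nonempty open set of initial states for which:

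(i) $v$ is smooth along every line search, and $\inf_k|\nabla v(g^k)|>0$;

(ii) $g^k\to e$ and, for some $C=C(g^0)>0$,
$$v(g^k)-v(e)\sim C\,k^{-1/(2n-4)}.\tag{5}$$

Before giving the proof we determine when the hypothesis holds. Let $a_1\ge a_2>0$ be the singular values, with respect to $\mathbf I$, of $(u_1,u_2)\mapsto u_1X_1+u_2X_2$. We call $a_1/a_2$ the condition number of the pair.

**Lemma 4.**

(i) Almost every $\ell$ with $H(\ell)<1/2$ has a trapping adjoint.

(ii) Some $\ell$ with $H(\ell)>1/2$ has a trapping adjoint if and only if $a_1/a_2>\sqrt2$.

(iii) If $H(\ell)>1/2$, then $e$ is not a local minimum of $V$.

*Proof.* (i) The point $-\ell$ lies inside the cylinder. A nearest point $\lambda_*\in\Sigma$ satisfies $\lambda_*+\ell=\mu u(\lambda_*)$ with $\mu>0$ and $Q\ge0$. The form $Q$ is degenerate exactly at the critical points of $\Psi(\lambda,\mu)=\mu u(\lambda)-\lambda$ on $\Sigma\times\mathbb R$. The critical values of $\Psi$ form a null set by Sard's theorem. By Lemma 3, so do the images of pairs with nonregular $\lambda$.

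(ii) In suitable orthonormal coordinates, $u(\lambda)=\operatorname{diag}(a_1^2,a_2^2,0,\dots,0)\lambda$. If $a_1^2>2a_2^2$, take
$$\lambda=(1/a_1,0,\dots,0),\qquad 2/a_1^2<\mu<1/a_2^2.$$
Then $Q>0$ and $2H(\Psi(\lambda,\mu))=(\mu a_1^2-1)^2>1$. Both inequalities persist at a nearby regular $\lambda$.

Conversely, evaluating $Q>0$ on $T_{\lambda_*}\Sigma\cap\mathcal D$ gives $\mu a_2^2<1$. If $a_1^2\le2a_2^2$, then $|\mu a_i^2-1|<1$ for $i=1,2$, so $H(\ell)<H(\lambda_*)=1/2$.

(iii) For small $t>0$,
$$V(\exp(-tu(\ell)))-V(e)\le t\big(\sqrt{2H(\ell)}-2H(\ell)\big)+O(t^2)<0.\qquad∎$$

### B. Proof of Theorem 1

Put $N=2m-1=2n-3$. We work in the coordinates $x=(r,\lambda)$ of Lemma 1. The gradient of $V$ is
$$\xi(x)=\lambda+\nabla F(E(x)),$$
which is smooth up to and including $r=0$.

*Step 1: One iteration.* By (3), for $r>0$ the curve $E(x)\exp(-r^NsX)$ equals $E(r\rho(s),\zeta(s))$, where $(\rho,\zeta)(0)=(1,\lambda)$ and
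$$\rho'=-r^{N-1}\langle\zeta,X\rangle,\qquad \zeta'=-\sum_{j=1}^m t_j\,\rho^{1-2j}\langle B^j,X\rangle Y_j.\tag{6}$$
Here $t_j=r^{2(m-j)}$, and $B^j,Y_j$ are evaluated at $(r\rho,\zeta)$. System (6) is smooth at $r=0$. By Lemma 2, its solution there is
$$\rho=1,\qquad\zeta(s)=\lambda-sc_m\langle\nu,X\rangle\nu,\qquad\nu=\nu(\lambda),\tag{7}$$
and $\zeta(s)$ is regular for all $s$.

Take $X=\xi(x)$. The derivative of $V$ along the curve is $-r^N\psi$, where $\psi=\langle\xi(x),\xi(r\rho,\zeta)\rangle$. At $r=0$,
$$\psi=|\xi|^2-sc_m\langle\nu,\xi\rangle^2.$$
Decompose $\lambda+\ell=h(\lambda)+p(\lambda)\nu(\lambda)$ with $h\perp\nu$. Near any point $(0,\lambda)$ with $p\neq0$, the first zero $s(x)$ of $\psi$ is simple and depends smoothly on $x$. The corresponding step is $O(r^N)$, so the bound in Definition 2 is inactive.

One iteration is therefore a map $S$ which extends smoothly to $r=0$ and satisfies
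$$\langle\xi(x),\xi(Sx)\rangle=0.\tag{8}$$
At $r=0$ it preserves $h$ and $\nu$ and replaces $p$ by $-|h|^2/(p|\nu|^2)$. Hence $S^2$ is the identity at $r=0$ wherever $h$ and $p$ are nonzero.

*Step 2: Two iterations.* Near such a point we can write
$$E(S^2x)=E(x)\exp(-r^NZ(x))$$
with $Z$ smooth, because $t^{-1}\log(\exp tX\exp tX')$ is smooth in $(t,X,X')$ at $t=0$.

At $r=0$, $Z=s(x)\xi(x)+s(Sx)\xi(Sx)$. The two displacements (7) cancel, so $Z\perp\nu$ and
$$Z=\hat s\,h,\qquad\hat s=s(x)+s(Sx)>0.$$
Define $y_j(x)=\langle B^j(x),Z(x)\rangle$. At $r=0$ this equals $\hat s\chi_j$, where $\chi_j=\langle\eta_j,h\rangle$.

By Lemma 2, $h=\mu u(\lambda_*)$ along the line $\lambda_*+\mathbb R\nu(\lambda_*)$. On that line,
$$\chi_0=\mu,\qquad\chi_j=0,\qquad d\chi_j(\nu)=0\quad(j\ge1).\tag{9}$$

Consider the matrix $M_{jk}=d\chi_j(\eta_k)$, $1\le j,k<m$. Let $\hat\eta_j$ be the component of $\eta_j$ orthogonal to $\nu$. Then $\chi_j=d\phi(\hat\eta_j)$, and at $\lambda_*$ we have $Q(\hat\eta_j,\nu)=\langle\hat\eta_j,\nu\rangle=0$. Hence
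$$M_{jk}(\lambda_*)=Q(\hat\eta_j,\eta_k)=Q(\hat\eta_j,\hat\eta_k),$$
which is positive definite.

Fix $\bar\lambda=\lambda_*+\bar p\,\nu(\lambda_*)$, with $\bar p\ne0$ so small that all principal minors of $M(\bar\lambda)$ are positive. Put $\bar x=(0,\bar\lambda)$. In what follows, bars denote values at $\bar x$, $\Delta$ denotes the increment from $x$ to $S^2x$, and the symbols $O,o$ refer to $x\to\bar x$ with $r>0$.

*Step 3: The increments.* Solve (6) with $X=Z(x)$. At $r=0$ the solution is constant. For small $r$ it therefore exists on $[0,1]$, stays within $O(r)$ of $(1,\lambda)$, and satisfies $\langle B^m,Z(x)\rangle=O(r)$ throughout. Since $E$ is injective, $(r\rho(1),\zeta(1))=S^2x$. In particular,
$$\Delta r=-r^N\big(y_0(x)+O(r)\big),\qquad y_0(\bar x)>0.\tag{10}$$

Use the projection onto $T_{\bar\lambda}\Sigma$ as a chart. Along this solution, the $\rho$ derivative of the second right hand side in (6) is $O(r)$, while $\rho'=O(r^{N-1})$. Differentiating gives
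$$\zeta''=(T+o(1))\zeta'+O(r^N),\qquad T\eta=-c_m\langle d\nu_{\bar\lambda}(\eta),\bar Z\rangle\bar\nu.$$
By Lemma 2, $T\bar\nu=0$, so $T^2=0$. Therefore
$$\Delta\lambda=\big(\mathrm{Id}+\tfrac12T+o(1)\big)\zeta'(0)+O(r^N),$$
where $\zeta'(0)=-\sum_{j=1}^mt_jy_j(c_j\bar\eta_j+o(1))$.

From now on $j,k$ range over $1,\dots,m-1$. Put $D=\sum_jt_j|y_j|$. For a scalar $\sigma=-c_my_m+O(D)$ we obtain
$$\Delta\lambda=-\sum_jc_jt_jy_j\bar\eta_j+\sigma\bar\nu+o(D+|\sigma|)+O(r^N).\tag{11}$$

Applying (8) at $x$ and at $Sx$ gives $\langle\xi(Sx),\Delta\xi\rangle=0$. Moreover, $\Delta\xi=\Delta\lambda+O(r^N)$ and $\langle\xi(S\bar x),\bar\nu\rangle\neq0$. Substitution of (11) yields $\sigma=O(D+r^N)$. Thus
$$|\Delta x|=O(D+r^N).\tag{12}$$
By (9), (10) and (11),
$$\Delta y_j=-\sum_kA_{jk}t_ky_k+o(D)+O(r^N),\tag{13}$$
where $A_{jk}=\hat s(\bar x)M_{jk}(\bar\lambda)c_k$.

*Step 4: A Lyapunov function.* The trailing principal minors of $A$ are positive. Hence there is a constant unit upper triangular matrix $U$ such that $L=UA$ is lower triangular with positive diagonal. Set $z_j=\sum_kU_{jk}y_k$.

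Since $t_j\le r^2t_k$ for $k>j$, we have $t_jz_j=t_jy_j+O(r^2D)$. For $r$ so small that $L_{jj}t_j\le1$, (13) gives
$$\Delta|z_j|\le-L_{jj}t_j|z_j|+\sum_{k<j}|L_{jk}|t_k|z_k|+o(D)+O(r^N).$$
Choose positive weights $\omega_{m-1},\dots,\omega_1$, in that order, such that
$$\omega_kL_{kk}-\sum_{j>k}\omega_j|L_{jk}|\ge2.$$
By (10), for sufficiently large $\omega_0$ the function $W=\omega_0r+\sum_j\omega_j|z_j|$ satisfies $\Delta W\le-(D+r^N)$ on the part $r>0$ of a ball about $\bar x$. Together with (12), this gives
$$|S^2x-x|\le C_1\big(W(x)-W(S^2x)\big).\tag{14}$$

The function $W$ is continuous, nonnegative for $r\ge0$, and zero at $\bar x$. Summing (14) shows that any $S^2$ orbit starting sufficiently near $\bar x$ with $r>0$ remains in the ball and has finite length. By (10), it has $r>0$ throughout and its limit $x_\infty$ has $r=0$. The image under $E$ of these starting points is open.

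*Step 5: The rate.* Let $r_k=d(g^k)$. By (10),
$$r_{2k+2}^{1-N}-r_{2k}^{1-N}\longrightarrow(N-1)y_0(x_\infty)>0,$$
and (6) gives $r_{2k+1}/r_{2k}\to1$. Hence $k^{1/(N-1)}r_k$ has a positive limit. Finally,
$$V(E(r,\lambda))-V(e)=r\langle\lambda+\ell,u(\lambda)\rangle+O(r^2).$$
The coefficient of $r$ is the same at $x_\infty$ and $Sx_\infty$, and it is close to $\mu|u(\lambda_*)|^2>0$. Since $N-1=2n-4$, this proves (5). It also bounds the gradients away from zero. Smoothness along the searches follows from Lemma 1(ii). ∎

## V. Hybrid Problems with a Unique Minimum

We now show that H1 excludes neither slow convergence nor convergence to a wrong point.

**Theorem 2.** Let $G$, $\mathbf I$ and generators $X_1,X_2$ for the first discrete state be given.

(i) There are a fully actuated second discrete state and boundary states for which H1 holds and, from a nonempty open subset of $\mathcal N$,
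$$v(g^k)-\min v\sim C(g^0)\,k^{-1/(2n-4)},\qquad C(g^0)>0.$$

(ii) If $a_1/a_2>\sqrt2$, there are also a fully actuated second discrete state and boundary states for which H1 holds and, from a nonempty open subset of $\mathcal N$, the iterates converge to a point that is not a local minimum of $v$. When $n=3$, $v$ is moreover analytic near $g_*$, and both optimal phases have positive duration.

In both cases $v$ is smooth along every line search. The conclusions persist under small perturbations of the $X_i^q$, $\mathbf I$, $g_0$ and $g_f$.

*Proof.* By Lemma 4 and persistence, choose $\ell\notin\mathcal D$ with a trapping adjoint, such that $H(\ell)<1/2$ in case (i) and $H(\ell)>1/2$ in case (ii). Put $c=|\ell|$ and let $d_2$ be $c$ times the Riemannian distance of $\mathbf I$. Take $g_0=e$ and $g_f=\exp(-\tau\ell)$ with $\tau>0$ small.

The squared Riemannian distance is analytic near the diagonal. Hence, locally in $X\ne-\ell$, the map $\Lambda(\tau,X)=\nabla F(\exp\tau X)$ extends smoothly to $\tau=0$, with
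$$\Lambda(0,X)=c\,\frac{X+\ell}{|X+\ell|}.$$
In particular $\nabla F(e)\to\ell$, so Theorem 1 applies for small $\tau$. It remains to locate the local minima in the open precompact set $\mathcal N=\{V<2V(e)\}$.

On $\mathcal N$ we have $d=O(\tau)$. Its points therefore have the form $\exp\tau X$, with $X$ bounded and within $O(\tau)$ of $\mathcal D$, hence away from $-\ell$. By P3, a local minimum other than $e$ gives a solution, with $\rho=d/\tau\ge0$ bounded, of
$$X=\tau^{-1}\log E(\tau\rho,-\Lambda(\tau,X)),\qquad H(\Lambda(\tau,X))=\tfrac12.\tag{15}$$
This system is smooth at $\tau=0$, where its first equation becomes $X=-\rho\,u(\Lambda(0,X))$.

Since $H(\ell)\ne1/2$, a solution at $\tau=0$ with $\rho\ge0$ has $\rho=\|X\|>0$. The point $X$ is then a nonzero critical point of
$$\Phi(X)=\|X\|+c|X+\ell|,\qquad X\in\mathcal D.$$
Because $\ell\notin\mathcal D$, the Hessian $P=\partial_X\Lambda(0,X)$ of the second term is positive definite on $\mathcal D$. Thus $\Phi$ is strictly convex. In case (i) its minimum is at zero, and (15) has no such solution. In case (ii) it has at most one.

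That solution is nondegenerate. Indeed, the linearized equations are
$$\delta X=-\delta\rho\,u(\Lambda)-\rho\,u(P\delta X),\qquad\langle u(\Lambda),P\delta X\rangle=0.$$
They imply $\delta X\in\mathcal D$ and $\langle P\delta X,\delta X\rangle=-2\rho H(P\delta X)\le0$. Hence $\delta X=0$ and $\delta\rho=0$.

By compactness and the implicit function theorem, the same bounds on the number of solutions hold for small $\tau$. In case (i), $e$ is therefore the only local minimum in $\mathcal N$. In case (ii), $e$ is not a local minimum by Lemma 4(iii), and the global minimum is the only one. This minimum is strict. Every component of $\mathcal N$ contains a local minimum, so $\mathcal N$ is connected and H1 holds.

If $n=3$, every adjoint is regular, since $b_2=-[X_1,X_2]$ modulo $\mathcal D$. In case (ii), $g_*=E(r,\lambda)$ with $0<r=O(\tau)$ and $\lambda$ bounded. Lemma 1 shows that $g_*$ is a smooth point, and it differs from $g_0$ and $g_f$.

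Finally, (15) depends smoothly on the $X_i^q$, $\mathbf I$ and $\tau^{-1}\log(g_0^{-1}g_f)$. The argument is thus uniform for nearby data. ∎

For an explicit instance of (ii), let $e_1,e_2,e_3$ be the standard orthonormal basis of $so(3)$. Use $2e_1,e_2$ in the first discrete state and $e_1,e_2,e_3$ in the second. Then $\ell=(3e_1+4e_3)/5$ has $H(\ell)=18/25$ and the trapping adjoint $e_1/2-4e_3/5$, with $\mu=11/20$. The conclusion holds for $g_0=e$, $g_f=\exp(-\tau\ell)$ and all small $\tau>0$.

Part (i) gives problems requiring order $\varepsilon^{-(2n-4)}$ iterations for accuracy $\varepsilon$. It applies to every connected semisimple group, since semisimple Lie algebras have two generators [12]. On $SU(4)$ the order is $\varepsilon^{-26}$. The threshold $\sqrt2$ is exact for the mechanism of Definition 4, but we do not exclude other mechanisms of failure below it.

## VI. Satellite Example

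The example of [5] has $G=SO(3)$, with
$$e_1=\begin{pmatrix}0&1&0\\-1&0&0\\0&0&0\end{pmatrix},\quad e_2=\begin{pmatrix}0&0&0\\0&0&1\\0&-1&0\end{pmatrix},\quad g_0=\begin{pmatrix}0&0&1\\0&-1&0\\1&0&0\end{pmatrix},$$
$e_3=[e_1,e_2]$, $g_f=e$ and $t_f=10$. The first discrete state uses $e_1,e_2$ and the second uses $e_1,e_3$. We take the $e_i$ to be orthonormal. The Killing inner product of [5] differs by a factor 2, which affects only the step bound. That bound is inactive below.

The open sets given by Theorem 1 may be thin. In this example, slow convergence is typical near the optimum.

**Theorem 3.** For these data, the function (1) satisfies H1 and has the unique global minimum $v(e)=\pi^2/20$. Consider the initial states for which $g^k\to e$, $\inf_k|\nabla v(g^k)|>0$ and
$$v(g^k)-\pi^2/20\asymp k^{-1/2},$$
with constants depending on $g^0$. Their proportion, in Haar measure, of the Riemannian ball of radius $\epsilon$ about $e$ tends to one as $\epsilon\to0$.

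In particular, the optimal switching time is $t_f$. The numerical limit reported in [5], with $t_s=5.9733$, is not a global minimum.

*Proof. Step 1: The optimum.* Put $A=(e_1+e_2)/\sqrt2$. Then $g_0=\exp(\pm\pi A)$, so $d_1(g_0,e)=\pi$. Both $d_q$ dominate the Riemannian distance, whence $V\ge\pi$. Equality at $g\ne e$ would require the second phase to follow a geodesic in the direction $\pm A$. This is impossible because $A\notin\operatorname{span}(e_1,e_3)$.

Lift the problem to $SU(2)$. For either discrete state, every point outside the one parameter subgroup orthogonal to the input plane is a smooth point [13]. Near $e$, therefore,
$$V=d+\min(F_+,F_-),$$
where now $d=d_2(e,\cdot)$, and $F_\pm$ are the $d_1$ distances from the two lifts of $g_0$. These are smooth, with $F_\pm(e)=\pi$ and $\nabla F_\pm(e)=\pm A$. Since $H(\pm A)=1/4$ for the second state, P3 excludes other local minima near $e$. Thus H1 holds for small sublevel sets.

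*Step 2: Coordinates.* Put $(f_1,f_2,f_3)=(e_1,e_3,-e_2)$ and represent these vectors by the quaternions $\mathbf i/2,\mathbf j/2,\mathbf k/2$. Identify $\operatorname{span}(f_1,f_2)$ with $\mathbb C$ and write
$$g=\sqrt{1-R^2/4}\,\exp(zf_3)+w,\qquad w=Re^{i\vartheta}.$$
For $\lambda=e^{i\alpha}+pf_3$, (2) gives $E=\exp(-rpf_3)\exp(r\lambda)$. With $\omega=\sqrt{1+p^2}$, this reads
$$w=\frac2\omega\sin\frac{\omega r}2\,e^{i(\alpha-rp/2)},\qquad z=\int_0^r\frac{p\sin^2(\omega t/2)}{\omega^2-\sin^2(\omega t/2)}\,dt.\tag{16}$$
For $w\ne0$ the minimizer has $\omega r<2\pi$ [13]. Hence, near $e$, $z$ has the sign of $p$, $|z|\asymp|p|r^3$, and $R\le r$. If $z=o(R^2)$, then $\omega r=o(1)$ and
$$r=(1+o(1))R,\qquad p=(12+o(1))z/R^3,\qquad\alpha=\vartheta+rp/2.\tag{17}$$

Write $\nabla V=h+\gamma f_3$. On the branch $F_\pm$,
$$h=e^{i\alpha}\pm1/\sqrt2+O(r),\qquad\gamma=p+O(1).$$
Along a search with initial gradient $(h_0,\gamma_0)$, quaternion multiplication gives
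$$\dot w=-h_0+O\big(r(1+|\gamma_0|)\big),\quad\dot z=-\gamma_0+O(r),\quad\dot V=-h_0\cdot h-\gamma_0\gamma.\tag{18}$$

Fix $\kappa>0$. It suffices to prove the conclusion, for small $\epsilon$, when the initial state satisfies
$$\kappa\epsilon\le R,|z|\le\epsilon,\qquad|\cos\vartheta|\ge\kappa,\qquad F_+\ne F_-,$$
since these conditions omit a proportion $O(\kappa)$ of $\{R,|z|\le\epsilon\}$. We take $|\vartheta|<\pi/2$, so that $F_-$ is active when $z=o(R)$. The other case is identical with $F_+$ and $\vartheta-\pi$. Constants may depend on $\kappa$, and $o(1)$ refers to $\epsilon\to0$.

*Step 3: The first iteration.* Initially $|z|=O(r^2)$, so $R/r=o(1)$. By (16), $\omega r\to2\pi$. It follows that
$$r\asymp\epsilon^{1/2},\qquad|\gamma_0|\asymp\epsilon^{-1/2},\qquad e^{i\alpha}=-e^{i\vartheta}+o(1).$$
By (18), $z$ reaches the negative of its initial value in time $O(\epsilon^{3/2})$, while $w$ changes by $O(\epsilon^{3/2})$.

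On both branches, $\dot V$ has the sign of $-\gamma_0p$ when $|p|$ exceeds a fixed constant. The search therefore stops with $p$ bounded. At that point (17) applies, $F_-$ is active, and $\gamma_1=-h_0\cdot h_1/\gamma_0$. Up to $o(1)$,
$$h_0=-e^{i\vartheta}\pm1/\sqrt2,\qquad h_1=e^{i\vartheta}-1/\sqrt2,$$
so $h_0\cdot h_1$ equals $-|h_1|^2$ or $-1/2$, again up to $o(1)$. Hence $|\gamma_1|\asymp\sqrt\epsilon$.

*Step 4: Subsequent iterations.* Suppose an iterate satisfies
$$0<R\le2\epsilon,\qquad\cos\vartheta\ge\kappa/2,\qquad K^{-1}\le|\gamma|/\sqrt\epsilon\le K,\tag{19}$$
for a constant $K$ chosen below. Then $z=O(R^3)$. Primes will denote the next two iterates.

For search times $\theta=O(R^3/\epsilon)$, $w$ changes by $o(R)$ and $z=o(R^2)$. By (17) and (18),
$$\dot V=-|h|^2+12\theta\gamma^2/R^3+o(1).$$
The search thus ends at a time $\theta\asymp R^3/\epsilon$, with
$$h'=h+O(R/\sqrt\epsilon),\qquad\gamma'=-h\cdot h'/\gamma.$$
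At time $t=O(R^3)$ in the next search, $\dot V=-\gamma'^2(1-12t/R^3+o(1))$. This search ends at $\theta'=(1+o(1))R^3/12=O(\epsilon\theta)$, and
$$\frac{\gamma''}{\gamma}=\frac{h'\cdot h''}{h'\cdot h}.\tag{20}$$

Put $\tau=\theta+\theta'\asymp R^3/\epsilon$. Over the two steps, (18) gives $\Delta w=-\tau(e^{i\vartheta}-1/\sqrt2+O(R))$. Therefore
$$\Delta R=-\tau\Big(1-\frac{\cos\vartheta}{\sqrt2}+o(1)\Big),\qquad\Delta\vartheta=-\frac{\tau\sin\vartheta}{\sqrt2R}+O(\tau).\tag{21}$$
While (19) holds, the first equation gives $\sum\tau\le8\epsilon$. The main term of the second moves $\vartheta$ towards zero without crossing it. Hence $|\vartheta|$ exceeds its initial value by at most $O(\epsilon)$, and $\sum|\Delta\vartheta|\le\pi/2+O(\epsilon)$.

For $|\gamma|\le1$, (16) shows that $(R,\vartheta,\gamma)$ are smooth coordinates on the $(r,\alpha,p)$ space up to $r=0$. In these coordinates $h$ is smooth and $\partial_\gamma h=O(R)$. Equation (20) then yields
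$$\big|\Delta\log|\gamma|\big|\le C_0(|\Delta\vartheta|+|\Delta R|)$$
for small $\epsilon$, with $C_0$ independent of $K$. Summing gives $\big|\log|\gamma/\gamma_1|\big|\le2C_0$. Choosing first $K$ large and then $\epsilon$ small, induction proves (19) for every odd iterate.

Finally, (21) gives $\Delta(R^{-2})\asymp1/\epsilon$. For $k\ge1$ we have $V(g^k)-\pi\asymp R$ and $|h|\ge1/4$. Thus the gradients stay away from zero and
$$v(g^k)-\frac{\pi^2}{20}\asymp\frac{\epsilon}{\sqrt{1+\epsilon k}}.\qquad∎$$
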